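\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rms}{rms}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Deconvolution of Piecewise Constant Images with a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: For sparse one-dimensional signals, $\ell_1$ minimization inverts
convolution with a box up to the information theoretic limit \cite{Box}.
We ask whether convex optimization also reaches the limit for piecewise
constant images.  It does, in every dimension, but not by minimizing total
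variation.  For a $d$-dimensional image of side $n$ and a box of width $k$,
a semidefinite program recovers every image with fewer than
$\lfloor n/(dk) \rfloor$ jumps on each axis-parallel line.  With
$\lceil n/(dk) \rceil+1$ jumps no method can.  For circular convolution the
reconstruction is stable uniformly in $k$, with the optimal H\"older
exponent $1/(2d+1)$.  In contrast, the threshold for total variation
minimization in the plane has order $n/k^2$.

\medskip

A pixel-shift camera takes one picture at each sub-pixel offset of its
sensor.  Together the pictures give the sum of a high-resolution target
over every $k \times k$ window, where $k$ is the gain in resolution.  The
experiments in \cite{Box,Motion} recover piecewise constant targets from
these sums by minimizing total variation, while the theorems in \cite{Box}
concern sparse signals on a line.  Our goal is to find how complex a
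piecewise constant target can be, and how to recover it.

Let $[n]=\{1,\ldots,n\}$.  A \emph{jump} of $u \in \mathbb{R}^n$ is an index
$j$ with $u_j \neq u_{j+1}$.  The \emph{pieces} of $u$ are the maximal
intervals on which it is constant.

An \emph{image} is an array $x$ indexed by $[n]^d$.  A \emph{line} $\ell$ is
obtained by fixing all coordinates but one, and $x_\ell \in \mathbb{R}^n$ is
the restriction of $x$ to $\ell$.  We call $x$ an \emph{$s$-jump image} if
every $x_\ell$ has at most $s$ jumps.  We always take $s \ge 1$.

For example, $r$ uniform convex objects on a uniform background form a
$2r$-jump image, whatever their sizes and however they overlap.  A bound on
the total number of jumps would be much less useful.  One large object
already has order $n^{d-1}$ jumps, and the camera is blind to some patterns
with $O(dn/k)$ jumps in all.

Let $A$ be the $(n-k+1) \times n$ matrix with
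$(Au)_j = u_j+\cdots+u_{j+k-1}$, and let $B$ be its $n \times n$ circular
version.  We observe $y=\cA x$ (valid convolution) or $y = \cB x$ (circular
convolution), where $\cA = A^{\otimes d}$ and $\cB=B^{\otimes d}$ are tensor
powers.

We assume $k>1$ divides $n$ and let $m=n/k$ be the width of the sensor in
its own pixels.  Observation~\ref{obs:general} removes the divisibility
assumption from the recovery result.

By Proposition 1 and Observation 2 of \cite{Box}, $A$ and $B$ have the same
kernel $N$, which consists of the $k$-periodic signals that sum to zero over
a period.  Let $P$ be the orthogonal projection onto $N$.  Let $P_i$ be the
operator on images that applies $P$ to every line in direction $i$, and let
$$Q = (\Id-P_1)\cdots(\Id-P_d).$$
Norms without a subscript are Euclidean.

\begin{prop}\label{prop:kernel}
  $\cA$ and $\cB$ have the same kernel $K$, which is the sum of the ranges
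  of $P_1,\ldots,P_d$.  The operator $Q$ is the orthogonal projection onto
  $K^\perp$, and every image $h$ satisfies
  $$\|h\|^2 \le \|Qh\|^2 + \sum_{i=1}^d \|P_i h\|^2.$$
\end{prop}
\begin{proof}
  The row space of both $\cA$ and $\cB$ is $(N^\perp)^{\otimes d}$.  This is
  the range of $Q$, and it is the intersection of the kernels of the $P_i$.
  The $P_i$ are commuting orthogonal projections, so they have a common
  orthonormal eigenbasis.  Each basis vector is fixed either by some $P_i$
  or by $Q$.
\end{proof}

So an image in $K$ has at least a $1/d$ fraction of its energy in the range
of some $P_i$.  The next result shows that a signal with few jumps has
little energy in $N$.  We state it one interval at a time because the convex
program needs that form.

For an interval $I \subseteq [n]$ let $z_I$ equal $z$ on $I$ and zero
elsewhere, and let $z(I)=\sum_{j \in I} z_j$.  For $z \in N$ define
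$$R_{I,\tau}(z) = \frac12 \|z_I\|^2 +
  \left(\frac{\tau}{2m}-\frac{|I|}{2n}\right)\|z\|^2.$$

\begin{prop}\label{prop:interval}
  Suppose $I$ is a disjoint union of $\tau$ intervals on each of which $v$
  is constant.  Then for all $z \in N$,
  $$2\ip{z_I}{v} - \|v_I\|^2 \le R_{I,\tau}(z).$$
\end{prop}
\begin{proof}
  Both sides add when we concatenate intervals and add their values of
  $\tau$.  So we can assume $\tau=1$.  Maximizing over the value of $v$ on
  $I$ bounds the left side by $z(I)^2/|I|$.

  Let $\rho=\|z\|^2/m$ be the energy of one period.  We need to show
  \begin{equation}\label{eq:one}
    \frac{z(I)^2}{|I|} \le \frac12\|z_I\|^2 +
    \frac12\left(1-\frac{|I|}{k}\right)\rho.
  \end{equation}
  If $|I|>k$, removing $k$ entries from one end of $I$ changes neither
  $z(I)$ nor the right side.  So we can assume $|I| \le k$.

  By Cauchy--Schwarz, $z(I)^2/|I| \le \|z_I\|^2$.

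  Let $W \supseteq I$ be an interval of length $k$.  Since $z(W)=0$ we have
  $z(I) = \ip{z_W}{\one_I - (|I|/k)\one_W}$.  Cauchy--Schwarz now gives
  $z(I)^2/|I| \le (1-|I|/k)\rho$.

  The average of the two bounds is (\ref{eq:one}).
\end{proof}

\begin{obs}\label{obs:unique}
  If $v \in \mathbb{R}^n$ has at most $2s$ jumps then
  $\|Pv\|^2 \le \frac{2s+1}{2m}\|v\|^2$.  Therefore $s$-jump images are
  determined by $y$ when $d(2s+1)<2m$.
\end{obs}

The first claim follows by taking $I=[n]$ and $z=(2m/\tau)Pv$, where $\tau$
is the number of pieces of $v$.  For the second, let $h \in K$ be the
difference of two $s$-jump images.  Proposition~\ref{prop:kernel} and the
first claim give $\|h\|^2 \le \frac{d(2s+1)}{2m}\|h\|^2$, so $h=0$.

We now turn this argument into a convex program.  Let
$$\kappa = \frac{2m}{2s+1}, \qquad q(w) = \|w\|^2-\kappa\|Pw\|^2.$$
The penalty on each line will be $G-q$, where $G$ is a relaxation of the
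convex envelope of $q$ over signals with at most $s$ jumps.

By a quadratic we mean a polynomial of degree at most 2.  A linear
functional on quadratics is \emph{positive} if it is nonnegative on
nonnegative quadratics.  Every nonnegative quadratic is a sum of squares of
affine functions, so a positive functional is the same thing as a positive
semidefinite moment matrix.

We use variables $c \in \mathbb{R}$ and $\zeta \in N$.  A \emph{relaxed
signal} consists of a linear functional $L$ on quadratics in $\zeta$ with
$L(1)=1$, and a positive functional $L_I$ on quadratics in $(c,\zeta)$ for
each interval $I \subseteq [n]$, such that
\begin{align}
  \sum_{I \ni j} L_I(p) &= L(p)
  &&\text{for all } j \in [n] \text{ and all quadratics } p(\zeta),
  \label{eq:cover}\\
  \sum_{I} L_I(p) &\le (s+1)L(p)
  &&\text{for all nonnegative quadratics } p(\zeta).
  \label{eq:count}
\end{align}
Its \emph{mean} $w \in \mathbb{R}^n$ and its \emph{cost} are
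$$w_j = \sum_{I \ni j} L_I(c), \qquad
  \kappa L(\|\zeta\|^2) + \sum_I L_I\big(|I|c^2-2\kappa\, c\,\zeta(I)\big).$$
Let $G(w)$ be the infimum of the cost over relaxed signals with mean $w$.

A signal $u$ with at most $s$ jumps defines a relaxed signal.  We let $L$ be
evaluation at $\zeta=Pu$.  If $I$ is a piece of $u$ with value $c_I$ we let
$L_I$ be evaluation at $(c_I,Pu)$, and otherwise we let $L_I=0$.  The mean
is $u$ and the cost is $q(u)$.

\begin{prop}\label{prop:G}
  $G$ is finite and convex on $\mathbb{R}^n$.  If $u$ has at most $s$ jumps
  then $G(u)=q(u)$, and for all $w$,
  $$G(w)-q(w) \ge -q(w-u).$$
\end{prop}
\begin{proof}
  Take a relaxed signal with mean $w$.  Let $z=\kappa(\zeta-Pu)$, an affine
  function of $\zeta$ with values in $N$.  Let $\tau_I$ be one plus the
  number of jumps $j$ of $u$ with $j,j+1 \in I$.

  By Proposition~\ref{prop:interval}, the following quadratic in
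  $(c,\zeta)$ is nonnegative:
  \begin{equation}\label{eq:nonneg}
    \|(c\one-u)_I\|^2 - 2\ip{z_I}{c\one-u} + R_{I,\tau_I}(z).
  \end{equation}
  We apply $L_I$ to (\ref{eq:nonneg}) and sum over $I$.

  Consider the last term first.  By (\ref{eq:cover}),
  $$\sum_I L_I(\|z_I\|^2) = L(\|z\|^2), \qquad
    \sum_I |I|\,L_I(\|z\|^2) = n\,L(\|z\|^2).$$
  Using (\ref{eq:count}) once, and (\ref{eq:cover}) at each jump of $u$,
  $$\sum_I \tau_I L_I(\|z\|^2) \le (s+1)L(\|z\|^2) + s\,L(\|z\|^2).$$
  Therefore
  $$\sum_I L_I(R_{I,\tau_I}(z)) \le \frac{2s+1}{2m}L(\|z\|^2)
    = \kappa L(\|\zeta-Pu\|^2).$$

  Now use (\ref{eq:cover}), the definition of $w$, and
  $\ip{\zeta}{Pu}=\ip{\zeta}{u}$ to expand
  \begin{align*}
    \sum_I L_I(\|(c\one-u)_I\|^2)
      &= \sum_I L_I(|I|c^2) - 2\ip{u}{w} + \|u\|^2,\\
    \sum_I L_I(\ip{(\zeta-Pu)_I}{c\one-u})
      &= \sum_I L_I(c\,\zeta(I)) - L(\ip{\zeta}{u}) - \ip{Pu}{w}
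         + \|Pu\|^2,\\
    L(\|\zeta-Pu\|^2)
      &= L(\|\zeta\|^2) - 2L(\ip{\zeta}{u}) + \|Pu\|^2.
  \end{align*}
  We have shown that the sum of these three lines with weights $1$,
  $-2\kappa$ and $\kappa$ is nonnegative.  The terms $L(\ip{\zeta}{u})$
  cancel, leaving
  $$0 \le \text{cost} - 2\ip{u}{w} + \|u\|^2 + 2\kappa\ip{Pu}{w}
    - \kappa\|Pu\|^2 = \text{cost} + q(w-u) - q(w).$$

  This proves the inequality.  Taking $w=u$ gives $G(u) \ge q(u)$, and the
  relaxed signal defined by $u$ gives equality.

  Relaxed signals form a convex set on which the mean and cost are linear,
  so $G$ is convex.  Every $w$ is an average of signals with at most one
  jump, so $G(w)<\infty$.  The inequality gives $G(w)>-\infty$.
\end{proof}

Given an initial estimate $x_0$, define
$$F(v) = \kappa\|Q(v-x_0)\|^2 + \sum_\ell \big(G(v_\ell)-q(v_\ell)\big),$$
where the sum is over all lines in all $d$ directions.  The penalty on a
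single line need not be convex.  We show that the total is.

\begin{thm}\label{thm:main}
  If $s < \lfloor \frac{n}{dk} \rfloor$ then $F$ is strongly convex.  Its
  minimizer $\hat{x}$ satisfies, for every $s$-jump image $x$,
  $$\|\hat{x}-x\| \le \frac{4m}{d}\,\|Q(x_0-x)\|.$$
  In particular, if $y=\cA x$ ($y = \cB x$) and $x_0$ is any solution to
  $\cA x_0=y$ ($\cB x_0=y$), then $\hat{x}=x$.
\end{thm}
\begin{proof}
  The hypothesis gives $d(2s+1) \le 2m-d$, so $\kappa>d$.  By
  Proposition~\ref{prop:kernel},
  \begin{equation}\label{eq:strong}
    \kappa\|Qh\|^2 - \sum_\ell q(h_\ell)
    = \kappa\|Qh\|^2 + \kappa\sum_{i=1}^d\|P_ih\|^2 - d\|h\|^2
    \ge (\kappa-d)\|h\|^2.
  \end{equation}
  So $F$ is the sum of a strongly convex quadratic and the finite convex
  function $\sum_\ell G(v_\ell)$.  It has a unique minimizer.

  Let $h=\hat{x}-x$ and $e=Q(x_0-x)$.  By Proposition~\ref{prop:G} we have
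  $F(x)=\kappa\|e\|^2$ and
  $$F(\hat{x}) \ge \kappa\|Qh-e\|^2 - \sum_\ell q(h_\ell)
    \ge (\kappa-d)\|h\|^2 - 2\kappa\ip{h}{e} + \kappa\|e\|^2.$$
  Since $F(\hat{x}) \le F(x)$ we conclude
  $$\|h\| \le \frac{2\kappa}{\kappa-d}\|e\|
    = \frac{4m}{2m-d(2s+1)}\|e\| \le \frac{4m}{d}\|e\|.$$
  If $x_0$ solves the imaging constraints then $x_0-x \in K$ and $e=0$.
\end{proof}

Minimizing $F$ is a semidefinite program of size polynomial in the number of
pixels.  Besides the convex quadratic, it has one moment matrix of order
$k+1$ for each interval of each line, and one matrix inequality
(\ref{eq:count}) for each line.  We do not need to know the number of jumps,
since we can always use $s=\lfloor n/(dk) \rfloor-1$.  The program is large,
and we make no claim about its practical speed.

\begin{obs}\label{obs:general}
  Exact recovery for $s<\lfloor \frac{n}{dk} \rfloor$ also holds when $k$
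  does not divide $n$.
\end{obs}

Indeed, the image is covered by the $2^d$ cubes of side
$k\lfloor n/k \rfloor$ placed at its corners.  The valid convolution of each
cube is part of $y$, so we can apply Theorem~\ref{thm:main} to each one.

The factor $d$ came from a simple count of energy, but it cannot be
improved.  The obstruction is a determinant.  When $d=k=2$ and $n=4$ it is
$$z = \begin{pmatrix}
 0 &  0 &  1 & -1 \\
 0 &  0 & -1 &  1 \\
-1 &  1 &  0 &  0 \\
 1 & -1 &  0 &  0
\end{pmatrix}.$$
Every $2 \times 2$ window sums to zero, although each line holds only half
of a signal from $N$.

\begin{thm}\label{thm:tight}
  If $n \ge dk$ and $s = \lceil \frac{n}{dk} \rceil+1$, there are $s$-jump
  images $x \neq x'$ with $\cA x = \cA x'$ and $\cB x = \cB x'$.
\end{thm}
\begin{proof}
  Let $a \in N$ have period $(k-1,-1,\ldots,-1)$.  It has $2m$ pieces.
  Divide them into $2d$ nonempty groups, each made of at most
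  $\lceil m/d \rceil$ consecutive pieces.  Let $b_1,b_1',\ldots,b_d,b_d'$ be
  the restrictions of $a$ to the groups, extended by zero.  Each has at most
  $s$ jumps.

  Let $a_p=b_p+b_p'$ and define
  $$z(j_1,\ldots,j_d) = \det\big(a_p(j_i)\big)_{p,i \in [d]},
    \quad\text{that is,}\quad
    z = \sum_\pi \sign(\pi)\,
    a_{\pi(1)} \otimes \cdots \otimes a_{\pi(d)}.$$
  The $a_p$ are nonzero and have disjoint supports, so $z \neq 0$.

  Adding all other rows to the first turns it into
  $(a(j_1),\ldots,a(j_d))$.  Expand along this row.  The $i$-th term is
  $a(j_i)$ times a cofactor that does not depend on $j_i$, so it is in the
  range of $P_i$.  Therefore $z \in K$.

  Now substitute $a_p=b_p+b_p'$ and expand the tensor products.  Let $x$ be
  the sum of the signed terms with an even number of primed factors.  Let
  $x'=x-z$, which is minus the sum of the other terms.

  Consider a line.  Each of its $d-1$ fixed coordinates lies in exactly one
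  group, and this determines $d-1$ factors of any term that is nonzero on
  the line.  The index of the last factor is then determined because $\pi$
  is a permutation, and its prime is determined by parity.  So on this line
  each of $x$ and $x'$ is a multiple of a single $b_p$ or $b_p'$.
\end{proof}

\begin{obs}
  Convex optimization matches the information theoretic limit up to an
  additive constant in every dimension.  When $dk$ divides $n$ we can
  recover all images with $\frac{n}{dk}-1$ jumps per line, and $y$ does not
  determine all images with $\frac{n}{dk}+1$.  The two theorems leave only
  the value in between undecided.
\end{obs}

The limit depends on $n$ and $k$ only through the sensor size $m$.  It does
not get worse when we ask for a higher resolution from the same sensor.
There is also a noise bound with this property.

Let $\rms(v)=n^{-d/2}\|v\|$, and normalize the camera to record averages,
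$\bar{\cB}=k^{-d}\cB$.

\begin{thm}\label{thm:noise}
  Let $s<\lfloor m/d \rfloor$ and let $x$ be an $s$-jump image with values
  in $[0,1]$.  Suppose $\rms(y-\bar{\cB}x) \le \delta$ with
  $0<\delta \le 1$.  There is a linear estimate $x_0$ computed from $y$ for
  which the minimizer of $F$ satisfies
  $$\rms(\hat{x}-x) \le C\,\delta^{1/(2d+1)},$$
  where $C$ depends on $m$ and $d$ but not on $k$.  When $s \ge 2$ no
  reconstruction method has such a bound with a larger exponent.
\end{thm}
\begin{proof}
  Index frequencies by integers $-n/2 < \xi \le n/2$.  The eigenvalue of
  $B/k$ at $\xi=0$ is 1, and at $\xi \neq 0$ it has modulus
  $|\sin(\pi\xi/m)|/(k|\sin(\pi\xi/n)|)$.  This is either zero or at least
  $(2/m)/(\pi|\xi|/m) \ge 1/(2|\xi|)$.

  Let $T=\lceil \delta^{-2/(2d+1)} \rceil$.  Define $x_0$ by inverting
  $\bar{\cB}$ at the frequencies with $\max_i|\xi_i| \le T$ where its
  eigenvalue is nonzero, and setting all other Fourier coefficients to zero.
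  Since $Q$ projects onto the frequencies with nonzero eigenvalue,
  $$\rms(Q(x_0-x)) \le (2T)^d\delta + \rms(x_{>T}),$$
  where $x_{>T}$ is the part of $x$ with $\max_i|\xi_i|>T$.

  Each line of $x$ has circular variation at most $s+1 \le m$.  Summation by
  parts shows that its Fourier coefficients, normalized by $1/n$, have
  modulus at most $m/(4|\xi|)$.  So its mean square above frequency $T$ is
  at most $m^2/(8T)$.  Summing over the directions gives
  $\rms(x_{>T})^2 \le dm^2/(8T)$.

  Theorem~\ref{thm:main} now gives the bound with
  $C=(4m/d)(4^d+m\sqrt{d})$.

  For the lower bound let $k=2r$, and cut the image into cells of side $2m$
  indexed by $[r]^d$.  Select the cells whose indices sum to 0 modulo $r$.
  Every line meets exactly one selected cell.

  Let $g$ be $m$ ones followed by $m$ minus ones.  Let $h$ equal
  $g^{\otimes d}$ on each selected cell and zero elsewhere.  Then
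  $x=\max(h,0)$ and $x'=\max(-h,0)$ are 2-jump images with
  $\rms(x-x')=r^{-1/2}$.

  Let $\Gamma$ be the sequence of partial sums of $g$.  Let $H$ equal
  $\Gamma^{\otimes d}$ on each selected cell and zero elsewhere, so
  $\rms(H) \le m^d r^{-1/2}$.  A window sum is a difference of two partial
  sums, so $\cB h$ is a signed sum of $2^d$ cyclic shifts of $H$.  Therefore
  $$\rms(\bar{\cB}x-\bar{\cB}x') \le (2m/k)^d r^{-1/2} = m^d r^{-(2d+1)/2}.$$
  Take $\delta$ equal to the right side.  The data $\bar{\cB}x$ is
  consistent with both images, so any method has error at least
  $\frac12 r^{-1/2} = \frac12(\delta/m^d)^{1/(2d+1)}$ on one of them.
  Finally let $r \to \infty$.
\end{proof}

We now compare with total variation.  As in \cite{Motion}, let $\TV(x)$ be
the sum of the absolute differences between adjacent pixels.  In the plane
its threshold is smaller than the limit by a factor of order $k$.

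\begin{thm}\label{thm:tv}
  If $d=2$ and $s \le \frac{n}{12k^2}$, every $s$-jump image $x$ is the
  unique solution to $\cA x=y$ ($\cB x=y$) minimizing $\TV(x)$.
\end{thm}
\begin{proof}
  Let $z \in K$ be nonzero.  Let $D$ take the differences of all adjacent
  pairs, and let $\sigma=\sign(Dx)$ with $\sign(0)=0$.  Let $E$ be the sum
  of $|Dz|$ over the pairs where $Dx=0$.  Then
  $$\TV(x+z) \ge \TV(x) + \ip{\sigma}{Dz} + E.$$
  We show $|\ip{\sigma}{Dz}|<E$.

  Write $z=f+g$, where the rows of $f$ and the columns of $g$ are in $N$.
  Cut the image into $m^2$ tiles of size $k \times k$.  The tile in position
  $(a,b)$ is $z_{ab}=f_a+g_b$, where $f_a$ has zero row sums and $g_b$ has
  zero column sums.

  For a tile $t$ let $|t|_h$ and $|t|_v$ be the sums of the absolute
  horizontal and vertical differences inside $t$.  Let
  $$V=\sum_a |f_a|_h + \sum_b |g_b|_v.$$
  Note that $V>0$, since a constant signal in $N$ is zero.  We first choose
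  $f$ and $g$ so that $V$ is controlled by $E$.

  Let $e_h(a)$ be the sum of $|z_{ab}|_h$ over those $b$ for which $x$ has
  no horizontal jump inside tile $(a,b)$.  Define $e_v(b)$ in the same way.
  Then $\sum_a e_h(a)+\sum_b e_v(b) \le E$.

  In a row of tiles at most $sk \le m/12$ contain a horizontal jump.  Since
  $f_a-f_{a'}=z_{ab}-z_{a'b}$ for every $b$, this and the same argument for
  columns give
  \begin{equation}\label{eq:tiles}
    \tfrac{5m}{6}|f_a-f_{a'}|_h \le e_h(a)+e_h(a'), \qquad
    \tfrac{5m}{6}|g_b-g_{b'}|_v \le e_v(b)+e_v(b').
  \end{equation}

  At least $5m^2/6$ tiles contain no jump of $x$.  Summed over these tiles,
  the quantity
  $$\Delta(a,b) = m\,e_h(a)+m\,e_v(b)+m^2\big(|z_{ab}|_h+|z_{ab}|_v\big)$$
  is at most $2m^2E$.  So there is a tile $(a',b')$ with
  $\Delta(a',b') \le 12E/5$.

  Let $M$ replace each entry of a tile by the mean of its column.  The tile
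  $f_{a'}-Mf_{a'}$ has zero row sums and zero column sums.  We subtract it
  from every $f_a$ and add it to every $g_b$.  After this change
  $f_{a'}=Mz_{a'b'}$ and $g_{b'}=z_{a'b'}-Mz_{a'b'}$, so
  $|f_{a'}|_h \le |z_{a'b'}|_h$ and $|g_{b'}|_v=|z_{a'b'}|_v$.  Summing
  (\ref{eq:tiles}) over $a$ and $b$ gives
  $$mV \le \tfrac65\big(E+\Delta(a',b')\big) \le \tfrac{102}{25}E.$$

  Next we bound $\ip{\sigma}{Df}$.  Let $\phi$ be row $i$ of $f$ and let
  $\omega_i=\max\phi-\min\phi$.  The horizontal pairs in row $i$ contribute
  at most $s\omega_i$ in absolute value.

  The vertical pairs contribute $\sum_i\ip{\sigma_{i-1}-\sigma_i}{f(i,\cdot)}$,
  where $\sigma_i=\sign(x(i+1,\cdot)-x(i,\cdot))$ and
  $\sigma_0=\sigma_n=0$.  Each $\sigma_i$ has at most $2s$ jumps, so
  $\sigma_{i-1}-\sigma_i$ has variation at most $8s$.  Since $\phi$ sums to
  zero over a period, for $1 \le l \le k$ we have
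  $$\Big|\sum_{j \le l}\phi_j\Big|
    = \frac1k\Big|\sum_{j \le l<j' \le k}(\phi_j-\phi_{j'})\Big|
    \le \frac{k\omega_i}{4}.$$
  By periodicity this bounds all partial sums of $\phi$.  Summation by parts
  gives $|\ip{\sigma_{i-1}-\sigma_i}{\phi}| \le 2sk\omega_i$.

  We have $\sum_i\omega_i \le \sum_a|f_a|_h$, and the same argument applies
  to the columns of $g$.  We conclude
  $$|\ip{\sigma}{Dz}| \le (s+2sk)V \le \tfrac{5}{24}mV
    \le \tfrac{17}{20}E.$$
  Since $V>0$ we have $E>0$, and the proof is complete.
\end{proof}

\begin{thm}\label{thm:tvfail}
  If $d \ge 2$ and $s \ge \frac{9n}{(d-1)k^2}$, there is an $s$-jump image
  $x$ and $z \in K$ with $\TV(x+z)<\TV(x)$.
\end{thm}
\begin{proof}
  We use images that vanish outside the line $j_2=\cdots=j_d=1$.  If such an
  image equals $w$ on that line, its total variation is
  $\|Dw\|_1+(d-1)\|w\|_1$.  It is in $K$ when $w \in N$.

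  Let $l=\lfloor k/2 \rfloor$.  Let $a \in N$ equal $k-l$ on the first $l$
  entries of each period and $-l$ on the others.  It has $2m-1$ jumps of
  size $k$.  The sums over its pieces alternate between $\mu$ and $-\mu$,
  where $\mu=l(k-l) \ge 2k^2/9$.

  Let $t=\min(s,m)$.  Let $w=-\sign(a)$ on the first $t+1$ pieces of $a$,
  and extend $w$ to the right with no further jumps.  The resulting image
  $x$ is an $s$-jump image.

  The first $t+1$ pieces contribute $-(t+1)\mu$ to $\ip{w}{a}$ and the rest
  contribute at most $\mu$.  At the first $t$ jumps of $a$, the signal $w$
  jumps in the opposite direction.  So for small $\epsilon>0$, replacing $w$
  by $w+\epsilon a$ changes the total variation by at most
  $$\epsilon\big((2m-1-2t)k-(d-1)t\mu\big).$$
  This is negative if $t=m$.  It is also negative if $t=s$, because
  $(d-1)s\mu \ge 2n$.
\end{proof}

\begin{obs}
  The image in Theorem~\ref{thm:tvfail} minimizes neither $\TV$ under the
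  imaging constraints nor $\|\cA x-y\|^2+\lambda\TV(x)$ for any
  $\lambda>0$.  When $d=2$ and $k=3\sqrt{n}$, total variation can fail with
  one jump per line, while Theorem~\ref{thm:main} allows about $\sqrt{n}/6$.
\end{obs}

Related work: The closest result is Theorem 1 of \cite{Box}, which sharpens
a bound from \cite{Donoho}.  It says that $\ell_1$ minimization recovers a
one-dimensional signal with fewer than $\lfloor n/k \rfloor$ nonzero entries.
Applied to derivatives, one direction at a time, it recovers $s$-jump images
when $2^{d-1}s<\lfloor (n-1)/k \rfloor$.  To see this, note that differences
of $y$ in the last direction are box convolutions of the slices
$x(\cdot,j+k)-x(\cdot,j)$.  These are $2s$-jump images in dimension $d-1$,
and we recover them by induction.  They determine each line in the last
direction up to a constant, and the first slice is then recovered by
induction as well.  For $d=2$ this gives linear programs that cover the
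noiseless range of Theorem~\ref{thm:main}.  In general
Theorem~\ref{thm:main} replaces $2^{d-1}$ by $d$, and
Theorem~\ref{thm:tight} shows that $d$ is optimal.

The later paper \cite{Motion} demonstrates total variation reconstruction
with a real camera.  In \cite{Multiscale} the ambiguity is removed without a
prior, by using $d+1$ boxes with pairwise coprime widths.
Theorem~\ref{thm:noise} uses a single box.  It is consistent with the
limits in \cite{Baker,Lin} because it restricts the class of images.

For Kronecker product measurements, uniqueness in terms of total sparsity is
limited by the weakest factor \cite{Jokar}.  Bounding the sparsity of each
row and column is the idea of distributed sparsity in \cite{Dasarathy},
where the factors are random.  Identifying a sparse matrix modulo row and
column effects is studied in \cite{Terbeck}.  Exact recovery of piecewise
constant images from low frequencies is studied in \cite{Holler,Ongie},
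under separation or algebraic conditions on the edges.  For general
measurements, jump-penalized reconstruction is NP-hard \cite{Storath}.

Summing inequalities over lines, as in Observation~\ref{obs:unique}, is a
form of Garland's method \cite{Garland}.  The definition of $G$ uses moment
relaxations \cite{Lasserre} and the principle that a uniqueness proof by
sums of squares yields an algorithm \cite{Barak}.  Nonconvex penalties
formed by subtracting a quadratic from a convex envelope appear in
\cite{Carlsson}, and nonconvex penalties that keep the total objective
convex appear in \cite{Selesnick}.

\end{document}
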